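# Autoregression Depth under Contamination: Sharp Rates in the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the robustness of autoregression depth depends on the fitted order $p$. The data come from a fixed causal Gaussian autoregression of order at most $p$, a small fraction $\eta$ of them is replaced arbitrarily, and the sample size tends to infinity for fixed $p$ and $\eta$. We obtain the largest possible loss of depth of the true parameter up to constants that are free of $p$ and $\eta$. The depth collapses when $\eta$ is of order $p^{-1/2}$, far beyond the level $1/(p+1)$ at which every term in its definition may be corrupted. The deepest parameter value fails earlier: as $p$ grows, its maximum Euclidean bias passes from vanishing to diverging when $\eta$ is of order $(\log p)/p$. Both thresholds are attained by periodically placed outliers that erase a band of the spectrum.

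*AMS 2000 subject classifications:* Primary 62M10; secondary 62G35

*Keywords and phrases:* Autoregression depth, Maximum bias, Replacement outliers, Spectral gaps, Tests of randomness

## 1. Introduction

A depth function ranks parameter values by how well they fit a sample. Regression depth [15] does this through the signs of the residuals. Paindaveine and Van Bever [11] carried the idea over to time series. For observations $Z_1,\dots,Z_n$ and $\phi\in\mathbb R^p$, their autoregression depth is
$$
ARD_p(\phi,P_n):=\inf_{u\in\mathcal S^{p-1}}\frac1{n-p}\sum_{t=p+1}^n\mathbb I\big[(Z_t-\phi'\mathcal Z_{t-1})\,u'\mathcal Z_{t-1}\ge0\big],
$$
where $\mathcal Z_{t-1}:=(Z_{t-1},\dots,Z_{t-p})'$. We call the $t$th term *row* $t$, and say that it is *counted* when it equals one. For causal autoregressions, [11] shows that the true parameter is the only one with population depth $1/2$, even if $p$ exceeds the true order. It proposes the deepest value as a robust estimator and $ARD_p(0,P_n)$ as a statistic for testing randomness. Its influence function and contamination experiment both concern $p=1$.

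For independent data from a linear model, the deepest regression has asymptotic breakdown value $1/3$ in every dimension [18]. Its breakdown in the AR(1) model is computed in [4]. In an autoregression of order $p$, however, one outlier enters $p+1$ rows. The usual guarantees count corrupted rows, and so become void at a contamination fraction of order $1/p$; see [16, Section 7.2] and [12]. The consistent estimator of [1] likewise requires a fraction $O(1/(p\log n))$. We know of no earlier result for autoregression depth beyond this range.

The present paper shows that counting rows gives the wrong thresholds. We consider a fixed causal Gaussian autoregression, a small fraction $\eta$ of arbitrary replacements as in [3], and the limit $n\to\infty$.

- The worst-case loss of depth of the true parameter has five regimes, which we identify up to constants. As $p$ grows, the loss vanishes if $\eta\sqrt p\to0$, and the depth is destroyed if $\eta\sqrt p\to\infty$.
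- The maximum bias of the deepest value vanishes as $p\to\infty$ if $\eta\le c(\log p)/p$. It diverges if $\eta\ge C(\log p)/p$.

The example behind both thresholds alters a sparse periodic set of observations so as to remove a band of frequencies. Linear prediction then becomes exponentially accurate, as is classical for stationary processes with a spectral gap [14]; see [2] for pathwise results of this kind. To show that no contamination does substantially more harm, we use a polynomial inequality proved with the methods of [13] and [17], and chaining with adaptive truncation as in [10]. The use of anti-concentration to control halfspaces along a dependent sequence is in the spirit of [5].

Section 2 states the result on depth and proves the upper bound on the loss. Section 3 constructs contaminations that attain it. Section 4 treats the deepest value. Section 5 specializes to white noise, where we also give a lower bound for arbitrary consistent estimators. Section 6 collects final comments.

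## 2. Depth under contamination

Write $B$ for the backshift operator and $a_\phi(z):=1-\sum_j\phi_jz^j$. Fix $\phi_0\in\mathbb R^q$, $q\ge0$, such that $a_0:=a_{\phi_0}$ has no zero in the closed unit disc. Throughout, $\{Z_t\}$ is the stationary solution of
$$
a_0(B)Z_t=\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. }\mathcal N(0,1).
$$
The unit variance is no restriction, since depth is scale invariant. We take $p\ge\max(q,1)$ and pad $\phi_0$ with zeros. **All constants $c,C,\eta_0,p_0,\dots$ are positive and depend on $a_0$ and $q$ only.** The values of $c$ and $C$ may change from line to line.

Let $\mathcal C_n(\eta)$ be the set of series $\tilde Z\in\mathbb R^n$ that differ from $(Z_1,\dots,Z_n)$ in at most $\eta n$ places. A tilde marks quantities computed from $\tilde Z$. The worst-case loss of depth is
$$
\Delta_n(\eta,p):=\frac12-\min_{\tilde Z\in\mathcal C_n(\eta)}ARD_p(\phi_0,\tilde P_n).
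$$
With $\Lambda:=\log(1/\eta)$, put
$$
r(\eta,p):=\begin{cases}
\eta p & \text{if } p\le\Lambda,\\
\eta\sqrt{p\Lambda} & \text{if } \Lambda\le p\le1/\eta,\\
\sqrt{\eta\Lambda} & \text{if } 1/\eta\le p\le\Lambda/\eta,\\
\eta\sqrt p & \text{if } \Lambda/\eta\le p\le1/\eta^2,\\
1 & \text{if } p\ge1/\eta^2.
\end{cases}
$$

**Theorem 2.1.** *For every $\eta\in(0,\eta_0]$ and $p\ge\max(q,1)$, almost surely,*
$$
c\,r(\eta,p)\le\liminf_{n\to\infty}\Delta_n(\eta,p)\le\limsup_{n\to\infty}\Delta_n(\eta,p)\le C\,r(\eta,p). \tag{2.1}
$$
*Moreover, almost surely,*
$$
\limsup_{n\to\infty}\ \min_{\tilde Z\in\mathcal C_n(\eta)}ARD_p(\phi_0,\tilde P_n)\le Ce^{-cp\eta^2}. \tag{2.2}
$$

The upper bound in (2.1) rests on four lemmas. Let $\lambda$ be the uniform probability measure on the unit circle. For a polynomial $h$, let $\|h\|$ be its $L^2(\lambda)$ norm, which is also the Euclidean norm of its coefficients. As $|a_0|$ is bounded above and below on the circle, real polynomials satisfy
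$$
c\|h\|^2\le\operatorname{Var}[h(B)Z_t]\le C\|h\|^2. \tag{2.3}
$$
We set $\operatorname{sgn}(x):=1$ for $x\ge0$ and $\operatorname{sgn}(x):=-1$ otherwise, and $s_t:=\operatorname{sgn}(\varepsilon_t)$.

**Lemma 2.1.** *Let $h$ be a polynomial of degree at most $p$. Let $Q(z)=\sum_{i=1}^dc_iz^{t_i}$, where $0\le t_1<\dots<t_d\le p$ and $t_{i+1}-t_i\ge g$ for some $g\in[1,p/d]$. Then*
$$
\|Qh\|\ge\Big(\frac{gd}{81p}\Big)^d\|Q\|\,\|h\|.
$$

*Proof.* Replacing a factor $z-\zeta$ of $h$ by $1-\bar\zeta z$ changes neither side. So we may assume that $h$ is a multiple of a product of at most $p$ factors $1-\alpha z$ with $|\alpha|\le1$. For $x\in[0,1]$ and $|z|=1$,
$$
|1-\alpha xz|^2-x|1-\alpha z|^2=(1-x)(1-x|\alpha|^2)\ge0.
$$
Hence $|h(z)|^2\le e^d|h(e^{-j/p}z)|^2$ for $j=0,\dots,d-1$.

The numbers $x_i:=e^{-t_i/p}$ satisfy $|x_i-x_l|\ge g|i-l|/(ep)$. The coefficients of the $i$th Lagrange polynomial for these nodes therefore have absolute sum at most
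$$
\frac{(2ep/g)^{d-1}}{(i-1)!\,(d-i)!}\le\frac{(4ep/g)^{d-1}}{(d-1)!}\le A:=\Big(\frac{4e^2p}{gd}\Big)^{d-1}.
$$
Since $Q(e^{-j/p}z)=\sum_ic_iz^{t_i}x_i^j$, this gives $|c_i|\le A\max_{0\le j<d}|Q(e^{-j/p}z)|$. Thus
$$
\|Q\|^2|h(z)|^2\le dA^2e^d\sum_{j=0}^{d-1}|(Qh)(e^{-j/p}z)|^2 .
$$
On integrating over the circle, each term of the sum gives at most $\|Qh\|^2$. The result follows from $d\le e^{d/2}$ and $4e^3<81$. □

We now look at one block of $p$ rows. For $u\in\mathcal S^{p-1}$, write $y_t:=u'\mathcal Z_{t-1}$, $t=1,\dots,p$.

**Lemma 2.2.** *There is $C_0\ge1$ such that, for all $u\in\mathcal S^{p-1}$, $b\in\mathbb R^p$, $\tau>0$, integers $d\ge1$ and real $m\in[2d,p]$,*
$$
P\big[\#\{t:|y_t+b_t|\le\tau\}\ge m\big]\le\big\{\tau(C_0p/m)^{2d}\big\}^d .
$$

*Proof.* Let $g:=\lfloor m/(2d)\rfloor\ge m/(4d)$, and consider $d$ times $t_1<\dots<t_d$ with gaps at least $g$. We have $\sum_ic_iy_{t_i}=(Qh)(B)Z_p$, with $h(z)=\sum_ju_jz^j$ and $Q(z)=\sum_ic_iz^{p-t_i}$. By (2.3) and Lemma 2.1, all eigenvalues of the covariance matrix of $(y_{t_i})_i$ are at least $s^2$, where $s:=c\{m/(324p)\}^d$. So $|y_{t_i}+b_{t_i}|\le\tau$ holds for all $i$ with probability at most $(\tau/s)^d$.

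A set of at least $m$ times contains at least $g^d$ such tuples: split its first $2dg$ elements into consecutive groups of size $g$, and pick one element from every other group. Markov's inequality bounds the probability in the statement by
$$
g^{-d}\binom pd(\tau/s)^d\le(4ep/m)^d(\tau/s)^d,
$$
which has the required form. □

The effect of $k$ outliers on $(y_t)$ is to add a vector from
$$
\mathcal V_k(u):=\Big\{\Big(\sum_{j=1}^pu_jw_{t-j}\Big)_{t=1}^p:\ (w_{1-p},\dots,w_{p-1})\text{ has at most }k\text{ nonzero entries}\Big\}.
$$
This is a union of at most $(2p)^k$ subspaces of dimension at most $k$.

To discretize it, take $M\ge p$ and $\tau\in(0,1]$. Let $\bar v$ be $v$ with its coordinates clipped to $[-M,M]$, and let $[v]_\tau:=(\tau\lfloor\bar v_t/\tau\rfloor)_t$. The vector $[v]_\tau$ is determined by at most $3pM/\tau$ affine inequalities in $v$. On a space of dimension $k$, any $m$ affine inequalities have at most $\sum_{j\le k}\binom mj\le(m+1)^k$ truth patterns. The nonrandom set $\mathcal N_k(\tau):=\{[v]_\tau:v\in\mathcal V_k(u)\}$ therefore satisfies
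$$
\#\mathcal N_k(\tau)\le(8M^3/\tau)^k. \tag{2.4}
$$
Chebyshev's inequality gives $\max_t|y_t|<M$ with probability at least $1-C/M$. On that event, for all $v$ and $t$,
$$
y_t+v_t\text{ has the sign of }y_t+\bar v_t,\qquad |y_t+v_t|\ge|y_t+\bar v_t|. \tag{2.5}
$$

**Lemma 2.3.** *Let $M\ge\max(p,2)$ and $u\in\mathcal S^{p-1}$. Put $H(u,v):=\sum_{t=1}^p\{\mathbb I[\varepsilon_t(y_t+v_t)\ge0]-\frac12\}$. With probability at least $1-C/M$,*
$$
|H(u,v)|\le C\sqrt{p(k^2+k\log M)}\qquad\text{for all }k\ge1\text{ and }v\in\mathcal V_k(u).
$$

*Proof.* The bound is trivial for $k>p/4$, so fix $k\le p/4$. Let $m_i:=2^{-i}p$ for $i=0,\dots,I$, where $I$ is the last index with $m_I\ge4k$. Set
$$
\tau_i:=(8M^6)^{-1}(C_02^i)^{-8k},\qquad E_i:=k\log(8M^3/\tau_i)\le C(i+1)(k^2+k\log M).
$$
By (2.4) and Lemma 2.2 with $d=2k$, except with probability $M^{-3k}$,
$$
\#\{t:|y_t+b_t|\le\tau_i\}<m_i\qquad\text{for all }b\in\mathcal N_k(\tau_i). \tag{2.6}
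$$

Given $v\in\mathcal V_k(u)$, let $b^i:=[v]_{\tau_i}$, $\xi_t^i:=\operatorname{sgn}(y_t+b_t^i)$ and $\xi_t^{-1}:=0$. For $i\ge1$ we have $|b^i_t-b^{i-1}_t|\le\tau_{i-1}$. So $\xi_t^i\ne\xi_t^{i-1}$ forces $|y_t+b_t^{i-1}|\le\tau_{i-1}$. If (2.6) holds at all levels, it follows that
$$
\sum_t(\xi^i_t-\xi_t^{i-1})^2\le8m_i,\qquad i=0,\dots,I.
$$

For any predictable sequence $(\xi_t)$, the exponential supermartingale inequality gives
$$
P\Big[\Big|\sum_ts_t\xi_t\Big|\ge x,\ \sum_t\xi_t^2\le V\Big]\le2e^{-x^2/(2V)}.
$$
For each fixed pair $(b^{i-1},b^i)$, the sequence $\xi^i_t-\xi^{i-1}_t$ is predictable, and there are at most $e^{2E_i}$ pairs. Hence, outside a further event of probability $2M^{-3}$, all $v\in\mathcal V_k(u)$ satisfy
$$
\Big|\sum_ts_t(\xi_t^i-\xi_t^{i-1})\Big|\le4\sqrt{m_i(2E_i+3\log M)}.
$$
Summing over $i$ gives $|\sum_ts_t\xi_t^I|\le C\sqrt{p(k^2+k\log M)}$.

By (2.5) and (2.6), the $t$th term of $H(u,v)$ equals $s_t\xi^I_t/2$ for all but $m_I<8k$ values of $t$. A union bound over the at most $M^2$ pairs $(k,i)$ completes the proof. □

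To pass to the whole series, let block $j$ consist of rows $jp+1,\dots,jp+p$, for $j=1,\dots,J:=\lfloor n/p\rfloor-1$. It involves the vector $X_j:=(Z_{jp-p+1},\dots,Z_{jp+p})$. If $k_j$ is the number of replaced entries of $X_j$, then $\sum_jk_j\le2\eta n$.

We use the following uniform law. If $E\subset\mathbb R^p\times\mathbb R^{2p}$ is semialgebraic, with sections $E_u$, then
$$
\sup_u\Big|\frac1J\sum_{j=1}^J\mathbb I[X_j\in E_u]-P[X_1\in E_u]\Big|\to0\quad\text{almost surely}. \tag{2.7}
$$
Indeed, the sections of a semialgebraic set form a permissible Vapnik–Chervonenkis class [6]. Causal Gaussian autoregressions are absolutely regular [8]. Finally, a uniform strong law for a bounded permissible class under i.i.d. sampling holds for every absolutely regular stationary sequence with the same marginal [9]. By the Tarski–Seidenberg theorem, (2.7) covers events that quantify over $v\in\mathcal V_k(u)$, such as the one in Lemma 2.3.

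**Lemma 2.4.** *For $\eta\le\eta_0$, almost surely,*
$$
\limsup_{n\to\infty}\ \sup_{\tilde Z\in\mathcal C_n(\eta)}\ \sup_{u\in\mathcal S^{p-1}}\Big|\frac1{n-p}\sum_{t=p+1}^n\mathbb I[\varepsilon_tu'\tilde{\mathcal Z}_{t-1}\ge0]-\frac12\Big|\le C\,r(\eta,p).
$$

*Proof.* Let $H_j$ be the version of $H$ for block $j$. By (2.7), $\sum_jH_j(u,0)=o(n)$ uniformly in $u$. At most $p\eta n$ lag vectors are contaminated, so the limit is at most $p\eta$. It is also at most $1/2$. This settles the first and last regimes.

For $p\le\eta^{-2}$, take $M=\eta^{-2}$. Up to $o(n)$, the centred sum equals
$$
\sum_{j:\,k_j\ge1}\{H_j(u,v^j)-H_j(u,0)\},\qquad v^j\in\mathcal V_{k_j}(u).
$$
By (2.7), the proportion of blocks in which the conclusion of Lemma 2.3 fails is at most $C\eta^2+o(1)$, uniformly in $u$. Each of them contributes at most $p$. The other blocks contribute at most
$$
C\sqrt p\sum_jk_j+C\sqrt{p\Lambda}\sum_j\sqrt{k_j}.
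$$
Since $\sum_j\sqrt{k_j}\le\min(2\eta n,\,n\sqrt{2\eta/p})$, the limit is at most $C\{\eta\sqrt p+\sqrt\Lambda\min(\eta\sqrt p,\sqrt\eta)\}$. This settles the other three regimes. □

*Proof of the upper bound in (2.1).* The contaminated residual at $\phi_0$ equals $\varepsilon_t$ in all but $(q+1)\eta n$ rows. Since $\eta\le r(\eta,p)$, the bound follows from Lemma 2.4. □

## 3. Least favourable contaminations

Two constructions are needed. The first uses huge outliers, placed just before stretches where the signs of the innovations resemble a fixed pattern.

**Lemma 3.1.** *For $\eta\le\eta_0$, almost surely,*
$$
\liminf_{n\to\infty}\Delta_n(\eta,p)\ge c\,\eta\sqrt{\min(p,1/\eta)\min(p,\Lambda)}.
$$

*Proof.* Let $L:=\lceil1/\eta\rceil$. Below, $A>0$ is chosen after the sample, and large enough for the outliers to determine the sign of every linear form in which they appear with a nonzero coefficient. Directions $u$ need not be normalized.

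(i) We first obtain the bound $c\eta$, which suffices for bounded $p$. Take $u=\phi_0$ if $\phi_0\neq0$, and $u=(1,0,\dots,0)'$ otherwise. At each multiple $i>p$ of $L$, set $\tilde Z_i:=-A\operatorname{sgn}(u'\mathcal Z_{i-1})$. Row $i$ is not counted, and neither are the rows $i+j$ with $\phi_{0j}\ne0$. Every other row has the form $\mathbb I[s_t\xi_t>0]$, with a predictable sign $\xi_t$ that does not depend on $A$. Asymptotically, half of these rows are counted. So the loss is at least $1/(2L)$.

(ii) Now let $p$ be large, and put $m:=\min(p,L)-q$ and $\nu:=\min(m,\lfloor(\log L)/3\rfloor)$. Let $u_{q+1},\dots,u_{q+m}$ be independent fair signs, the other $u_j$ being zero. Define
$$
S_i:=\sum_ju_js_{i+j},\qquad i=1,\dots,L.
$$
For $i<i'$, the products $(s_{i+j}s_{i'+j})_j$ are independent fair signs, because each involves a new index. Hence the $S_i$ are pairwise independent.

Split the $m$ terms of $S_i$ into $\nu$ groups of size at least $m/(2\nu)$. By the Paley–Zygmund inequality, a sum of $l$ fair signs is at least $\sqrt l/2$ with probability at least $3/32$. Thus $P[S_i\ge\sqrt{m\nu}/3]\ge(3/32)^\nu\ge1/L$. The second moment method gives $P[\max_iS_i\ge\sqrt{m\nu}/3]\ge1/2$. We can therefore fix a nonrandom $u$ for which $\mathrm E\max_i|S_i|\ge\sqrt{m\nu}/6$.

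Cut time into stretches of length $2L$. In each stretch, choose among the first $L$ times one, $i$, that maximizes the corresponding $|S_i|$, and add $-A\operatorname{sgn}(S_i)$ to $Z_i$. Exactly $(m-|S_i|)/2$ of the rows $i+q+1,\dots,i+q+m$ are then counted. Apart from these rows and the rows $i,\dots,i+q$, the residuals at $\phi_0$ and the values $u'\mathcal Z_{t-1}$ are unchanged.

Replacing $(u,A)$ by $(-u,-A)$ preserves the $m$ pattern rows and reverses all unchanged rows. Averaging over the two choices and using the strong law, we get
$$
\liminf_n\Delta_n\ge\frac{\sqrt{m\nu}/6-q-1}{4L}.
$$
For $p$ and $L$ above a constant, this is at least $\sqrt{m\nu}/(48L)$, as required. □

The second construction creates a spectral gap. For an integer $N\ge3$, let $\Gamma:=\{e^{i\theta}:\pi/N\le|\theta|\le\pi\}$ and
$$
\|h\|_\Gamma^2:=\int_\Gamma|h/a_0|^2\,d\lambda .
$$
Let $\phi_*\in\mathbb R^p$ minimize $\|a_\phi\|_\Gamma$. Write $a_*:=a_{\phi_*}$, $\sigma:=\|a_*\|_\Gamma>0$ and $\omega:=\sqrt{1-\sigma}$. Then $a_*$ is orthogonal to $z,\dots,z^p$ for this norm, so that
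$$
\|a_\phi\|_\Gamma^2=\sigma^2+\|a_\phi-a_*\|_\Gamma^2. \tag{3.1}
$$
Note also that $\|a_0\|_\Gamma^2=1-1/N$.

**Lemma 3.2.** *Let $p\ge\max(12N\log N,\,3q+3)$. Then:*

*(i) $\sigma^2\le e^{-p/(2N^2)}$;*

*(ii) if $\|a_\phi\|_\Gamma^2\le\sigma$, then $1+\|\phi\|^2\ge(c/N)e^{p/(8N)}$.*

*Proof.* (i) Put $\gamma:=\cos(\pi/(2N))\le e^{-1/N^2}$. Define Chebyshev-type polynomials by
$$
F_0=2,\qquad F_1=1+z,\qquad F_{m+1}=(1+z)F_m-\gamma^2zF_{m-1}.
$$
For $m\ge1$, $F_m$ is real, has degree at most $m$, and satisfies $F_m(0)=1$. For $\theta\in[\pi/N,\pi]$, solving the recursion gives $F_m(e^{i\theta})=\zeta_+^m+\zeta_-^m$, where
$$
\zeta_\pm=\gamma e^{i(\theta/2\pm\psi)},\qquad\cos\psi=\cos(\theta/2)/\gamma,\qquad\psi\in[0,\pi/2].
$$
The argument of $\zeta_+$ lies in $[\theta/2,\pi]$, so $|1-\zeta_+|\ge\sin(\theta/2)\ge\theta/\pi$.

Let $\ell:=\lfloor(p-q)/2\rfloor\ge p/3$, and let $F$ be the average of $F_{\ell+1},\dots,F_{2\ell}$. Summing the geometric series in $\zeta_+$ yields $|F(e^{i\theta})|\le\gamma^\ell\{1+2\pi/(\ell|\theta|)\}$ on $\Gamma$. The polynomial $a_0F$ has degree at most $p$ and equals one at zero. Therefore
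$$
\sigma^2\le\int_\Gamma|F|^2d\lambda\le\exp\Big(-\frac{2\ell}{N^2}+\frac{4\log N}\ell+\frac{4N}{\ell^2}\Big).
$$
Since $\ell\ge4N\log N$, the last two terms add up to at most $\ell/(2N^2)$. This proves (i).

(ii) Jensen's formula gives $\int\log|a_\phi/a_0|^2d\lambda\ge0$. By concavity of the logarithm, used on $\Gamma$ and on its complement,
$$
0\le\Big(1-\frac1N\Big)\log\frac{\|a_\phi\|_\Gamma^2}{1-1/N}+\frac1N\log\big(CN\|a_\phi\|^2\big).
$$
Hence $CN\|a_\phi\|^2\ge e^{-1}\sigma^{-(N-1)}$, and (i) concludes the proof. □

Under the assumption of Lemma 3.2, part (i) implies
$$
\omega^2\ge\tfrac12\min\{1,\,p/(4N^2)\}\ge(\log N)/N. \tag{3.2}
$$

Write $Z_t=U_t+W_t$, where $U$ carries the frequencies in $\Gamma$ and $W$ the remaining ones. These Gaussian processes are independent, and $\operatorname{Var}[h(B)U_t]=\|h\|_\Gamma^2$. Given residues $i_1,\dots,i_K$ modulo $N$, set
$$
\mu_t:=\frac NK\,\#\{l:t\equiv i_l \bmod N\},\qquad \tilde Z_t:=Z_t-\mu_tW_t=U_t+V_t, \tag{3.3}
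$$
where $V_t:=(1-\mu_t)W_t$. At most $K$ observations per period are altered.

Expand $\mu_t=\sum_{j=0}^{N-1}\hat\mu_je^{2\pi ijt/N}$. Since $\hat\mu_0=1$, the process $V$ is a sum of $N-1$ modulated copies of $W$. Their frequency bands $\Gamma_1,\dots,\Gamma_{N-1}$ partition $\Gamma$, so the low frequencies have been removed. Cross terms cancel when variances are averaged over a period. With $\kappa:=\max|a_0|^2/\min|a_0|^2$ on the circle, we obtain
$$
\frac1N\sum_{t=1}^N\operatorname{Var}[h(B)V_t]\le\kappa\sum_{j=1}^{N-1}|\hat\mu_j|^2\int_{\Gamma_j}|h/a_0|^2d\lambda .
$$
If the residues are drawn independently and uniformly, then $\mathrm E|\hat\mu_j|^2=1/K$ for $j\ne0$. So, for any given $h$, they can be chosen such that
$$
\frac1N\sum_{t=1}^N\operatorname{Var}[h(B)V_t]\le\frac\kappa K\|h\|_\Gamma^2. \tag{3.4}
$$

Giving $\mu$ an independent uniform phase makes $\tilde Z$ stationary and ergodic, since it is then a factor of the product of a Bernoulli shift and a cyclic rotation. By [11, Theorem 3.1], the sample depth of a stationary ergodic process converges almost surely, uniformly in $\phi$, to its population depth. Each phase has positive probability. Hence, for (3.3), $ARD_p(\cdot,\tilde P_n)$ converges uniformly, almost surely, to
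$$
D(\phi):=\inf_{u\in\mathcal S^{p-1}}\frac1N\sum_{t=1}^NP\big[(a_\phi(B)\tilde Z_t)\,u'\tilde{\mathcal Z}_{t-1}\ge0\big].
$$

**Lemma 3.3.** *There are constants $K$ and $N_0$ such that, for $N\ge N_0$ and $p\ge12N\log N$, the residues can be chosen so that*
$$
D(\phi_*)\ge\frac12-\frac\omega{10},\qquad\text{and}\qquad D(\phi)\le\frac12-\frac\omega5\quad\text{whenever }\|a_\phi\|^2_\Gamma\ge\sigma.
$$
*The last inequality applies in particular to $\phi_0$.*

*Proof.* Let $h:=a_*-a_0$ if $\sigma\ge1/2$, and $h:=a_*$ otherwise. In the first case, (3.1) gives $\|h\|_\Gamma^2\le1-\sigma^2\le2\omega^2$. In the second, $\omega^2>1/2$. So $\|h\|_\Gamma\le3\omega\sigma$ in both cases. Choose the residues so that (3.4) holds for this $h$.

If $\mu_t=\dots=\mu_{t-q}=0$, then $a_0(B)V_t=a_0(B)W_t$, which has variance $1/N$. In both cases we therefore have
$$
\beta:=\frac1N\sum_{t=1}^N\mathrm E\min\Big(1,\frac{|a_*(B)V_t|}\sigma\Big)\le\frac{(q+1)K}N+\frac2{\sqrt N}+3\omega\sqrt{\frac\kappa K}.
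$$
Take $K:=\lceil3600\kappa\rceil$. By (3.2), $\beta\le\omega/10$ once $N_0$ is large enough.

The variable $e_t:=a_*(B)U_t$ is $\mathcal N(0,\sigma^2)$. By orthogonality, it is independent of $U_{t-1},\dots,U_{t-p}$ and of $V$. With $\delta:=\phi-\phi_*$,
$$
a_\phi(B)\tilde Z_t=e_t-\delta'\tilde{\mathcal Z}_{t-1}+a_*(B)V_t .
$$
Conditioning on $\tilde{\mathcal Z}_{t-1}$ and $V$ shows that deleting the last term changes the average in the definition of $D$ by at most $\beta$, for every $u$.

After this deletion, the average equals $1/2$ when $\delta=0$. This gives the first claim.

For $\delta\ne0$, take $u=\delta/\|\delta\|$. The Gaussian variable $\delta'\tilde{\mathcal Z}_{t-1}$ is centred and, by (3.1), has variance at least $s^2:=\|a_\phi\|_\Gamma^2-\sigma^2$. With $G,G'$ independent standard normal variables,
$$
D(\phi)\le P[\sigma G\ge s|G'|]+\beta=\frac1\pi\arcsin\frac\sigma{\|a_\phi\|_\Gamma}+\beta .
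$$
If $\|a_\phi\|_\Gamma^2\ge\sigma$, the arcsine is at most $\arcsin\sqrt\sigma=\pi/2-\arcsin\omega\le\pi/2-\omega$. The second claim follows, as $1/\pi-1/10>1/5$. Finally, (3.2) gives $\sigma\le1-1/N=\|a_0\|_\Gamma^2$. □

We can now finish the proof of Theorem 2.1.

*Proof of the lower bound in (2.1) and of (2.2).* Lemma 3.1 covers $p\le\Lambda/\eta$. For larger $p$, take $N:=\lceil2K/\eta\rceil$, so that (3.3) belongs to $\mathcal C_n(\eta)$ for large $n$. If $p<12N\log N$, then $\eta\sqrt p\le C\sqrt{\eta\Lambda}$, and Lemma 3.1 still suffices. Otherwise, Lemma 3.3 and (3.2) give
$$
\liminf_n\Delta_n\ge\omega/5\ge c\min(1,\eta\sqrt p).
$$

For (2.2), we may assume $p\ge\eta^{-2}$. Use (3.3) with $K=1$ and $N=\lceil2/\eta\rceil$, so that Lemma 3.2 applies when $\eta_0$ is small. Put $R_t:=a_0(B)\tilde Z_t$ and $R_t^*:=a_*(B)\tilde Z_t$. For $u=\phi_0-\phi_*$, which is nonzero, we have $u'\tilde{\mathcal Z}_{t-1}=R_t^*-R_t$. Row $t$ can thus be counted only if $|R_t|\le|R^*_t|$.

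Now $R_t$ is Gaussian with variance at least $1-1/N$. By (3.4), the variance of $R_t^*$ averages at most $(1+\kappa)\sigma^2$ over a period. Consequently,
$$
D(\phi_0)\le\frac1N\sum_{t=1}^N\Big\{P[|R_t|\le\sqrt\sigma]+P[|R^*_t|\ge\sqrt\sigma]\Big\}\le C\sqrt\sigma\le Ce^{-p/(8N^2)}. \qquad\square
$$

## 4. The deepest parameter value

The sample depth takes finitely many values, so it attains its maximum. Define the maximum bias
$$
\mathcal B_n(\eta,p):=\sup\big\{\|\phi-\phi_0\|:\ \phi\text{ maximizes }ARD_p(\cdot,\tilde P_n)\text{ for some }\tilde Z\in\mathcal C_n(\eta)\big\}.
$$

**Theorem 4.1.** *Let $p\ge p_0$ and $\eta\in(0,\eta_0]$. The following hold almost surely.*

*(i) If $\eta\le c/\sqrt p$, then $\limsup_n\mathcal B_n(\eta,p)\le Cp^{-1/3}e^{Cp\eta}$.*

*(ii) If $\eta\ge C(\log p)/p$, then $\liminf_n\mathcal B_n(\eta,p)\ge e^{cp\eta}$. More precisely, under one contamination and for all large $n$, the whole convex hull of the deepest values lies at distance at least $e^{cp\eta}$ from $\phi_0$.*

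At $\eta=x(\log p)/p$, the asymptotic bias thus tends to zero with $p$ if $x$ is small, and to infinity if $x$ is large. For $C(\log p)/p\le\eta\le c/\sqrt p$, its logarithm is of exact order $p\eta$. By (ii), taking the barycentre of the deepest values does not help.

*Proof.* (i) By monotonicity in $\eta$, we may assume $\eta\ge1/p$. Put
$$
k:=\lceil5p\eta\rceil,\qquad M:=p,\qquad\tau:=p^{-1/8}e^{-C_1k},\qquad\rho:=C_2\sqrt{(k^2+k\log p)/p}.
$$
We choose $C_1$ large, and then $C_2$ large. We then take $c$ small and $p_0$ large, so that $\rho\le1$ and $132k\le p$. Note that $r(\eta,p)\le2\rho/C_2$.

Call a block *regular for $u$* if every $v\in\mathcal V_k(u)$ satisfies
$$
\#\big\{t:\ |y_t+v_t|\ge\tau,\ \ 0<\varepsilon_t\operatorname{sgn}(y_t+v_t)<\rho\big\}\ge p\rho/12. \tag{4.1}
$$
We claim that this has probability at least $1-C/p$.

Apply (2.4) and Lemma 2.2, with $d=33k$ and $m=p/2$. The probability that some $b\in\mathcal N_k(\tau)$ has $|y_t+b_t|\le2\tau$ at $p/2$ or more times is at most
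$$
(8p^3/\tau)^k\big\{2\tau(2C_0)^{66k}\big\}^{33k}=\big\{2^{36}p^3\tau^{32}(2C_0)^{2178k}\big\}^k\le p^{-k},
$$
provided that $C_1$ is large enough.

Now fix $b$. The times at which $|y_t+b_t|>2\tau$ are predictable. At these successive times, the events $0<\varepsilon_t\operatorname{sgn}(y_t+b_t)<\rho$ are independent trials with success probability at least $\rho/3$. By Chernoff's bound, the probability of at least $p/2$ trials but fewer than $p\rho/12$ successes is at most $e^{-p\rho/48}$. Moreover,
$$
\log\#\mathcal N_k(\tau)\le C(k^2+k\log p),\qquad p\rho\ge p\rho^2=C_2^2(k^2+k\log p),
$$
where $C$ does not depend on $C_2$. For large $C_2$, a union bound over $b$ thus costs at most $1/p$. Taking $b=[v]_\tau$ and using (2.5) proves the claim.

At most a proportion $2/5+o(1)$ of the blocks have $k_j>k$. By (2.7), for large $n$ and simultaneously for all $u$ and $\tilde Z$, at least half of the blocks are regular for $u$ and have $k_j\le k$.

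Let $\phi=\phi_0+xu$, with $u\in\mathcal S^{p-1}$ and $x\ge\rho/\tau$. Outside $(q+1)\eta n$ rows, the residual at $\phi$ is $\varepsilon_t-xu'\tilde{\mathcal Z}_{t-1}$. Such a row can be counted in direction $u$ only if $\varepsilon_tu'\tilde{\mathcal Z}_{t-1}\ge0$. The rows in (4.1) satisfy this inequality, and yet are not counted. Lemma 2.4 therefore gives, uniformly in $\tilde Z$ and in these $\phi$,
$$
ARD_p(\phi,\tilde P_n)\le\frac12+C\,r(\eta,p)-\frac\rho{24}+o(1).
$$
On the other hand, $ARD_p(\phi_0,\tilde P_n)\ge\frac12-C\,r(\eta,p)-o(1)$ by Theorem 2.1. If $C_2$ is large, no such $\phi$ is deepest. Hence
$$
\limsup_n\mathcal B_n\le\rho/\tau\le Ck\,p^{-3/8}\sqrt{\log p}\;e^{C_1k}\le Cp^{-1/3}e^{Cp\eta}.
$$

(ii) Use the contamination of Lemma 3.3, with $N:=\lceil2K/\eta\rceil\le3K/\eta$. If $\eta\ge36K(\log p)/p$, then $N\le p/(12\log p)$, so that $p\ge12N\log N$. By Lemma 3.3 and uniform convergence, all deepest values eventually lie in the convex set $\{\phi:\|a_\phi\|_\Gamma^2<\sigma\}$. On this set, Lemma 3.2(ii) gives
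$$
1+\|\phi\|^2\ge(c/p)\,e^{p\eta/(24K)}.
$$
This implies the result when $p\eta/\log p$ exceeds a large enough constant. □

## 5. The white noise particular case

For $q=0$, Theorem 2.1 describes the statistic $T_n=ARD_p(0,P_n)$ that [11] proposes for testing randomness. When $p=1$, this is the runs statistic, which a fraction $\eta$ of outliers moves by at most $2\eta+o(1)$.

For general $p$, fix a critical value $x\in(0,1/2)$. There are constants $c_x,C_x>0$ such that the following hold almost surely under Gaussian white noise, for $\eta\le\eta_0$ and all large $n$. If $\eta\le c_x/\sqrt p$, no contamination brings $T_n$ below $x$. If $\eta\ge C_x/\sqrt p$, some contamination does.

Up to a logarithm, $p^{-1/2}$ is also a barrier for estimation, whatever the method.

**Theorem 5.1.** *Let $p\ge2$ and $\eta\in(0,1)$. Let $\hat\phi_n$ be an estimator that is weakly consistent under every causal Gaussian autoregression of order at most $p$. If $\{Z_t\}$ is standard Gaussian white noise, then, almost surely,*
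$$
\liminf_{n\to\infty}\ \sup_{\tilde Z\in\mathcal C_n(\eta)}\|\hat\phi_n(\tilde Z)\|\ge\frac{e^{\eta\sqrt p/2}-1}{\sqrt p}.
$$

*Proof.* Put $\alpha:=\eta/\sqrt p$. Consider the causal Gaussian autoregression with unit variance whose first $p$ partial autocorrelations equal $-\alpha$. Let $\phi_1$ be its parameter. The Durbin–Levinson recursion gives $a_{\phi_1}(1)=(1+\alpha)^p$, so $\|\phi_1\|$ is at least the stated bound.

The same recursion shows that all one-step prediction variances are at least $(1-\alpha^2)^p$. The Kullback–Leibler divergence of $n$ values of this process from white noise is minus one half of the log-determinant of their correlation matrix. It is thus at most $-(np/2)\log(1-\alpha^2)\le n\eta^2$.

Fix $x>0$ and let $A_n:=\{z\in\mathbb R^n:\|\hat\phi_n(z)-\phi_1\|\le x\}$. Its probability under $\phi_1$ tends to one. By the data processing inequality, its probability under white noise satisfies $\log(1/P[A_n])\le n\eta^2(1+o(1))$.

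Marton's inequality [7] states that, under a product measure, the Hamming distance between two sets $A,A'$ is at most
$$
\sqrt{(n/2)\log(1/P[A])}+\sqrt{(n/2)\log(1/P[A'])}.
$$
Hence the set of series farther than $\eta n$ from $A_n$ has exponentially small probability. The Borel–Cantelli lemma gives the result on letting $x\to0$ along a sequence. □

## 6. Final comments

For a fixed Gaussian autoregression, over-identification is harmless for consistency but has a definite price in robustness. The deepest value withstands a fraction of order $(\log p)/p$ of outliers, and the depth of the true parameter a fraction of order $p^{-1/2}$. Neither order can be improved. Well between the two, the true parameter still has depth close to $1/2$, but outliers can make some very distant value deeper still.

These thresholds describe the limit $p\to\infty$ taken after $n\to\infty$. They are not breakdown points in the sense of an infinite bias at fixed $p$. The contaminations of Section 3 use future values of the series, as the replacement model allows, and we do not claim that outliers independent of the series can do the same harm. We have not treated non-Gaussian innovations, or determined the constant in the threshold $(\log p)/p$.
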